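\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\begin{center}
{\Large\bf Parallel Gaussian Networks with a Common Helper and Correlated States: High-SNR Capacity for Almost All Gains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $K$ parallel Gaussian channels corrupted by linear combinations of $L$ independent Gaussian states. Only a single-antenna helper knows the states. It is heard by every receiver and may send a message of its own. All inputs have power $P\to\infty$, the state power is at least $P$, and the gains are known real constants. For every state covariance and almost every vector of helper gains, we determine the degrees-of-freedom (DoF) region. It has one constraint for each set of receivers with linearly independent gain vectors. The sum DoF is at least $K/(L+1)$, whereas it is one when the receivers have independent states. For gains in general position and $K\ge L+2$, we give a necessary and sufficient arithmetic condition for the sum DoF to equal $K/(L+1)$. For $K\ge L+3$, any nonzero helper gains and almost all state gains, we show that the sum capacity is
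\[
\frac{K}{2(L+1)}\log P-\Theta\big((\log P)^{t/(t+1)}\big),\qquad t=L(K-L-2).
\]
The inner bounds use the state only causally, and the outer bounds allow it to be known noncausally.
\end{abstract}

\section{Introduction}

An additive Gaussian state costs nothing if the transmitter knows it in advance \cite{Costa}. The problem changes when the state is known only to a helper that does not know the message. The case of one receiver has been treated in, e.g., \cite{MK,PZEK,YLSP}. Duan, Liang, Khisti and Shamai \cite{DLKS} asked how well one helper can serve $K$ receivers. For independent states of unbounded power, they proved that the sum rate cannot exceed the capacity of the helper's own link. They also showed that serving the receivers in turn attains this bound when their transmitters have enough power. Two-receiver networks with finite state powers, or with differently scaled copies of one state, were later studied in \cite{DDLS18,DDLS19}.

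In this paper, we allow any number of receivers and any correlation among their states. The application that motivates \cite{DLKS} calls for this. There the state is interference from a base station, so the receivers see linear combinations of the same few signals. We therefore let $L$ independent states reach the receivers through a gain matrix $G$, and let the helper reach them through a gain vector $a$ with nonzero entries. The helper still controls only one real number per channel use. We show that its help can nevertheless be shared by arbitrarily many receivers. Our results concern the regime in which all inputs have power $P\to\infty$ and the state power is at least $P$. They are uniform in the state power, and so include the limit considered in \cite{DLKS}.

We first consider an arbitrary state covariance. For every $G$ and almost every $a$, the DoF region is
\[
d_0+\sum_{k\in A}d_k\le1\quad\text{for every set $A$ of linearly independent rows of }[\,a\ \ G\,],
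\]
where $d_0$ refers to the helper's message (Theorem~\ref{th:dof}). In particular, all receivers can have $1/(L+1)$ DoF at once, however many there are. The helper achieves this by holding many phases of the interference near zero.

We then consider gains in general position, meaning that every $L+1$ rows of $[\,a\ G\,]$ are independent, with $K\ge L+2$. We identify exactly the gains for which the sum DoF falls below $K/(L+1)$ (Theorem~\ref{th:iff}). For almost all gains we go beyond the DoF and estimate every weighted sum capacity (Theorem~\ref{th:second}). For example, with one state, four receivers and almost any gains, the sum capacity is $\log P-\Theta(\sqrt{\log P})$. No code of any block length avoids this unbounded loss.

The inner bounds use sets of monomials in the gains, an idea from interference alignment \cite{CJ,MGMK} that has also been applied to compound broadcast channels \cite{GJW}. Here the monomials serve as frequencies instead of signal directions, which makes the scheme insensitive to the state power. The balance between their degree and the size of their coefficients is that of Konyagin and {\L}aba \cite{KL}, which Conlon and Lim \cite{CL} showed to be optimal for sums of transcendental dilates. Arithmetic conditions for the DoF of interference channels appear in \cite{EO,SB,SJBS}.

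The closest work to our second-order converse is Tao's \cite{Tao} on sum-difference exponents of discrete random variables. He bounds the entropy cost of dilating by a polynomial of complexity $D$ in $t$ slopes by order $D^{t+1}$, and conjectures that the exponents are governed by $D$ itself. A proof of that conjecture is given in the preprint \cite{TaoConj}. We need a linear bound for differential entropy that is uniform in the block length, and we prove one directly (Lemma~\ref{lem:dilate}). Its proof uses the penalized minimization and the fibring inequality of Gowers, Green, Manners and Tao \cite{GGMT}, in the spirit of Petridis \cite{Pet}. As in \cite{Tao}, we pass from dependent to independent variables with the entropic Balog--Szemer\'edi--Gowers inequality.

Section~\ref{sec:model} defines the channel. Sections~\ref{sec:arb} and~\ref{sec:gen} treat the two settings above, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

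\section{Channel Model}\label{sec:model}

The outputs in one channel use are
\begin{subequations}
\begin{align}
Y_0&=X_0+N_0,\\
Y_k&=a_kX_0+X_k+g_k^{T}S+N_k,\qquad k=1,\dots,K.
\end{align}
\end{subequations}
The state $S\sim\mathcal N(0,QI_L)$ and the noises $N_k\sim\mathcal N(0,1)$ are independent, and i.i.d.\ in time. The gains are real constants known to all nodes. Every $a_k$ is nonzero, and the $K\times L$ matrix $G$ with rows $g_k^T$ has rank $L\ge1$. Thus $GG^T$ may be any nonzero covariance matrix.

The messages $W_0,\dots,W_K$ are independent and uniform, with rates $R_0,\dots,R_K$ in nats. Transmitter $k\ge1$ encodes $W_k$ into $X_k^n$, and the helper encodes $(W_0,S^n)$ into $X_0^n$. Every codeword has energy at most $nP$. Receiver $k$ estimates $W_k$ from $Y_k^n$. The capacity region $\cC(P,Q)$ is the closure of the set of rate tuples attainable with vanishing average error probability.

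We write $\Lambda=\frac12\log P$. The letters $c,C$ denote positive constants that may change between occurrences. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the gains and on the weights of a weighted sum rate, but never on $n$, $P$ or $Q$.

Let $B=[\,a\ \ G\,]$ have rows $b_k$ and rank $r\le L+1$. A set $A\subseteq\{1,\dots,K\}$ is \emph{independent} if its rows are linearly independent. A \emph{frame} consists of nonzero scalars $s_1,\dots,s_K$ and $r$ independent rows, which we number $1,\dots,r$. It defines numbers $\lambda_{ki}$ and $\beta_i$ by
\begin{equation}\label{eq:frame}
s_kb_k=\sum_{i=1}^r\lambda_{ki}\,s_ib_i\quad(1\le k\le K),\qquad \beta_i=s_ia_i\quad(1\le i\le r).
\end{equation}
The network is \emph{nonresonant} if, in some frame, $\beta_1,\dots,\beta_r$ are linearly independent over the field $\F$ generated over $\Q$ by the $\lambda_{ki}$.

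\begin{lemma}\label{lem:ae}
If $r=K$, the network is nonresonant. For every $G$, it is nonresonant for almost every $a\in\R^K$.
\end{lemma}
\begin{proof}
If $r=K$, then $\F=\Q$, and the $s_k$ can be chosen to make the $\beta_i$ rationally independent. This covers $L=K$.

For $L<K$, take all $s_k=1$ and assume that the first $L$ rows of $G$ are independent. Off a hyperplane we have smooth coordinates $a=Gu+w\,(0,\dots,0,1,z)^T$, with $w\ne0$ and the $1$ in position $L+1$. The first $L+1$ rows of $B$ are independent. The column space of $B$, and hence the countable field $\F$, depends only on $z$. The vector $\beta$ is an invertible linear function of $(u,w)$. For each $z$, the bad pairs $(u,w)$ therefore lie in countably many hyperplanes, and Fubini's theorem applies.
\end{proof}

\begin{remark}
The three models of \cite{DLKS} have $a=(1,\dots,1)^T$ and either $G=I_K$ or $G=(1,0)^T$. In all of them $r=K$.
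\end{remark}

\section{Arbitrary State Covariance}\label{sec:arb}

We derive an inner and an outer bound, and show that for nonresonant networks both are governed by the polytope
\[
\cD=\Big\{d\in\R_+^{K+1}:\ d_0+\sum_{k\in A}d_k\le1\text{ for every independent }A\Big\}.
\]

\subsection{Inner Bound}

Fix a frame and put $v_i=s_i(a_iX_0+g_i^TS)$ for $i\le r$. By \eqref{eq:frame},
\begin{equation}\label{eq:scaled}
s_kY_k=s_kX_k+\sum_{i=1}^r\lambda_{ki}v_i+s_kN_k .
\end{equation}
For three receivers and one state, the three interference terms can typically be scaled to $v_1$, $v_2$ and $v_1+v_2$. If $\beta_1/\beta_2$ is badly approximable, an input of amplitude $O(q^2)$ brings both $v_1$ and $v_2$ within $O(1)$ of multiples of $q$, whatever the state. The same is then true of $v_1+v_2$. Reducing modulo $q$ gives each receiver a rate near $\log q\approx\Lambda/2$, so the third receiver is served at no cost.

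The general scheme replaces the single frequency $1/q$ by lists of frequencies. Call a finite list $(\omega_j)$ of reals \emph{$(q,\delta)$-dissociated} if $|\sum_jn_j\omega_j|\ge\delta$ for every nonzero integer vector $(n_j)$ with all $|n_j|\le q$.

\begin{lemma}\label{lem:scheme}
Fix a frame, an integer $q\ge2$, and reals $H\ge1$ and $0<\delta\le1$. Let $\Omega_1,\dots,\Omega_r$ and $\Xi_1,\dots,\Xi_K$ be finite lists of reals such that:
\begin{enumerate}
\item[(a)] for all $k,i$ and $\xi\in\Xi_k$, the number $\lambda_{ki}\xi$ is an integer combination of $\Omega_i$ whose coefficients have absolute sum at most $H$;
\item[(b)] $|\xi|\le1/q$ for all $k$ and $\xi\in\Xi_k$;
\item[(c)] the list $(\beta_i\omega)_{i\le r,\,\omega\in\Omega_i}$ and each list $\Xi_k$ are $(q,\delta)$-dissociated.
\end{enumerate}
There is a constant $C$, depending only on $B$ and the frame, such that if $\log(1/\delta)\le\Lambda-C$, then for every $Q$ the region $\cC(P,Q)$ contains the tuple
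\[
R_0=\Lambda-\log(1/\delta)-C,\qquad R_k=|\Xi_k|\,(\log q-2\log H-C)^+ .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:scheme}.
\end{proof}

\begin{proposition}\label{pr:inner}
Let the network be nonresonant, $d\in\cD$ and $0<\eta<1$. Then $(1-\eta)\Lambda d\in\cC(P,Q)$ for all sufficiently large $P$ and all $Q$.
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:inner}.
\end{proof}

\subsection{Outer Bound}

The following bound extends the sum-rate bounds of \cite{DLKS} to correlated states, up to a constant.

\begin{proposition}\label{pr:outer}
For all gains and all $Q\ge P\ge1$, we have $\cC(P,Q)\subseteq(\Lambda+C)\,\cD$.
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:outer}.
\end{proof}

\subsection{Degrees-of-Freedom Region}

\begin{theorem}\label{th:dof}
If the network is nonresonant, then $\Lambda^{-1}\cC(P,Q)$ converges to $\cD$ in Hausdorff distance as $P\to\infty$, uniformly in $Q\ge P$. In particular, this holds for every $G$ and almost every $a$.
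\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:inner} to the vertices of $\cD$ and use time sharing. With Proposition~\ref{pr:outer}, this gives $(1-\eta)\Lambda\cD\subseteq\cC(P,Q)\subseteq(\Lambda+C)\cD$ for large $P$. The last claim follows from Lemma~\ref{lem:ae}.
\end{proof}

The point $(0,1/r,\dots,1/r)$ lies in $\cD$, so a nonresonant network has sum DoF at least $K/r\ge K/(L+1)$. When $r=K$, as in \cite{DLKS}, $\cD$ is the simplex achieved by serving one receiver at a time. For every other nonresonant network that strategy loses DoF.

\section{Gains in General Position}\label{sec:gen}

Throughout this section $r=L+1$, $K\ge r+1$, and every $r$ rows of $B$ are independent. Then $\lambda_{ki}\ne0$ for all $k>r$. We use the \emph{canonical frame}, which is the unique frame on the first $r$ rows with
\[
s_1=1,\qquad\lambda_{r+1,i}=1\ \ (i\le r),\qquad\lambda_{k1}=1\ \ (k>r).
\]
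The remaining coefficients $\lambda_{ki}$, with $k\ge r+2$ and $i\ge2$, form a vector
\[
\lambda\in\R^t,\qquad t=(r-1)(K-r-1)=L(K-L-2).
\]

For a nonzero integer polynomial $p$ in $t$ variables, let $\kappa(p)=\deg p+\log_2\|p\|_1$, where $\|p\|_1$ is the absolute sum of its coefficients. Put $\kappa(0)=0$. For $t\ge1$, call $\lambda$ \emph{typical} if there is a constant $C$ with
\begin{equation}\label{eq:typical}
|p(\lambda)|\ge\exp\big(-C\kappa(p)^{t+1}\big)\quad\text{for every nonzero }p\in\Z[x_1,\dots,x_t].
\end{equation}
Mikhailov \cite{Mik} proved that almost every $\lambda\in\R^t$ satisfies \eqref{eq:typical}. His statement has, in place of $\kappa(p)$, the degree plus the logarithm of the largest absolute coefficient, which is at most $\kappa(p)$. This is the only deep result that we use without proof.

For nonnegative weights $\mu=(\mu_0,\dots,\mu_K)\ne0$, define
\[
\sC_\mu=\max_{R\in\cC(P,Q)}\sum_{k=0}^K\mu_kR_k,\qquad
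\mu^*=\max_{0\le k\le K}\mu_k,\qquad\bar\mu=\frac1r\sum_{k=1}^K\mu_k .
\]
The sum capacity $\sC_{\rm sum}$ corresponds to $\mu=(1,\dots,1)$.

\subsection{Inner Bound}

\begin{proposition}\label{pr:inner2}
Fix $a$. For almost every $G$, the gains are in general position, $\lambda$ is typical if $t\ge1$, and for all large $P$ and all $Q$ the region $\cC(P,Q)$ contains a tuple with
\[
R_1=\dots=R_K=\frac\Lambda r-
\begin{cases}O(\Lambda^{t/(t+1)}),&t\ge1,\\ O(\log\Lambda),&t=0.\end{cases}
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:inner2}.
\end{proof}

\subsection{Outer Bound}

If all rates are close to $\Lambda/r$, the interference terms at any $r$ receivers are nearly independent. Yet their combinations with coefficients $\lambda_{ki}$ have about the same entropy as a single term. We show that this extends to coefficients that are polynomials in $\lambda$, at a cost linear in $\kappa$. A suitable combination then cancels the helper's signal and exposes the state, whose entropy is too large.

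Let $\cM$ be the set of laws on $\R^n$ with a density, a finite second moment and finite differential entropy. For laws $X,Y\in\cM$, represented by independent random vectors, put
\[
\nu(X,Y)=h(X+Y)-h(Y)=I(X;X+Y),\qquad\rho(X,Y)=\nu(X,Y)+\nu(Y,X),
\]
and set $\nu(0,Y)=0$.

\begin{lemma}\label{lem:dilate}
Let $\lambda_0=1$, let $\lambda_1,\dots,\lambda_t$ be nonzero reals, and let $X\in\cM$. For every integer $D\ge1$ and every integer polynomial $p$ with $\kappa(p)\le D$,
\[
\nu\big(p(\lambda_1,\dots,\lambda_t)X,\,X\big)\le C_t\,D\sum_{j=0}^t\rho(X,\lambda_jX),
\]
where $C_t$ depends only on $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:dilate}.
\end{proof}

\begin{proposition}\label{pr:outer2}
Fix $c_0\in(0,1)$ and weights with $\mu_1,\dots,\mu_K>0$ and $\mu^*<\bar\mu$. Let $P$ be sufficiently large and $Q\ge P$. Suppose that $D\ge1$ is an integer and that integer polynomials $p_1,\dots,p_r$ satisfy
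\[
\kappa(p_i)\le D,\qquad c_0\le\max_i|p_i(\lambda)|\le1/c_0,\qquad\Big|\sum_i\beta_ip_i(\lambda)\Big|\le P^{-1/2}.
\]
Then $\sC_\mu\le\bar\mu\Lambda-c\Lambda/D+C$. The constants and the threshold on $P$ depend only on $B$, $\mu$ and $c_0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:outer2}.
\end{proof}

For typical $\lambda$, the next lemma supplies the polynomials.

\begin{lemma}\label{lem:approx}
Let $t\ge1$, let $\lambda$ be typical and let $x\in\R$. For every $s\ge1$ there is an integer polynomial $p$ with $|p(\lambda)-x|\le e^{-s}$ and $\kappa(p)\le Cs^{1/(t+1)}$, where $C$ depends only on $\lambda$ and $x$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:approx}.
\end{proof}

\subsection{Capacity Region}

Let $m=\max(\mu^*,\bar\mu)$. The vector $(\mu_k/m)_{k\ge1}$ has entries in $[0,1]$ and sum at most $r$. It is therefore a convex combination of indicators of independent sets, and Proposition~\ref{pr:outer} gives
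\begin{equation}\label{eq:first}
\sC_\mu\le\max(\mu^*,\bar\mu)\,\Lambda+C .
\end{equation}

\begin{theorem}\label{th:iff}
Let the gains be in general position, with $K\ge L+2$ and $Q\ge P$. If $\beta_1,\dots,\beta_r$ of the canonical frame are linearly independent over $\Q(\lambda)$, then $\sC_{\rm sum}/\Lambda\to K/(L+1)$ as $P\to\infty$. Otherwise $\limsup\sC_{\rm sum}/\Lambda<K/(L+1)$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{th:dof} and \eqref{eq:first}. In the dependent case, clearing denominators gives integer polynomials with $\sum_i\beta_ip_i(\lambda)=0$ and some $p_i(\lambda)\ne0$. Since $\mu^*=1<K/r=\bar\mu$, Proposition~\ref{pr:outer2} applies with $D$ independent of $P$.
\end{proof}

For example, take Model II of \cite{DLKS}, which has one corrupted and one state-free receiver, and add a receiver $Y_3=X_0+X_3+gS+N_3$ with $g\ne0,1$. Here $\beta_1/\beta_2=g/(1-g)$. The sum DoF is $3/2$ if and only if $g$ is irrational.

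\begin{theorem}\label{th:second}
Fix $K\ge L+2$ and nonzero helper gains. For almost every $G\in\R^{K\times L}$, the following hold for every weight vector $\mu$ as $P\to\infty$, uniformly in $Q\ge P$. Let $K_\mu$ be the number of $k\ge1$ with $\mu_k>0$.
\begin{enumerate}
\item If $\mu^*\ge\bar\mu$, then $\sC_\mu=\mu^*\Lambda+O(1)$.
\item If $\mu^*<\bar\mu$ and $K_\mu=L+2$, then $\sC_\mu=\bar\mu\Lambda+O(\log\Lambda)$.
\item If $\mu^*<\bar\mu$ and $K_\mu\ge L+3$, then
\[
\sC_\mu=\bar\mu\Lambda-\Theta\big(\Lambda^{t_\mu/(t_\mu+1)}\big),\qquad t_\mu=L(K_\mu-L-2).
\]
\end{enumerate}
In particular, for $K\ge L+3$,
\[
\sC_{\rm sum}=\frac{K}{2(L+1)}\log P-\Theta\big((\log P)^{t/(t+1)}\big),\qquad t=L(K-L-2).
\]
\end{theorem}
\begin{proof}
The cases are exhaustive, because $\mu^*<\bar\mu$ forces $K_\mu>r$.

In case 1, \eqref{eq:first} is met within a constant by serving one receiver $k$ of largest weight. This is clear for $k=0$. For $k\ge1$, apply Lemma~\ref{lem:scheme} in a frame whose $r$ rows include row $k$. Take $\Omega_k=\Xi_k=(1/q)$ with $q=\lfloor c\sqrt P\rfloor$, and leave the other lists empty.

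In cases 2 and 3, delete the receivers $k\ge1$ of weight zero, which does not change $\sC_\mu$. For almost every $G$, Proposition~\ref{pr:inner2} holds for all of the finitely many subnetworks that can result. This gives the lower bounds, and \eqref{eq:first} completes case 2.

In case 3, apply Lemma~\ref{lem:approx} to the subnetwork with $x=-\beta_1/\beta_2$ and $s=\Lambda+\log^+|\beta_2|$. Take $p_1=1$, $p_2=p$ and all other $p_i=0$. Proposition~\ref{pr:outer2} then applies with $D=O(\Lambda^{1/(t_\mu+1)})$ and gives the upper bound.
\end{proof}

\section{Conclusion}\label{sec:concl}

For almost all gains, the DoF that a common helper can provide are determined by the linear dependencies among the receivers' gain vectors. With a fixed number of states, the sum DoF grows linearly in the number of receivers. For generic gains and $K\ge L+3$, this comes with an unavoidable second-order loss whose exponent approaches one as the network grows. We have not determined the constant in that loss, the DoF of resonant networks, or the exact capacity region at finite power.

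\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:scheme}}\label{apx:scheme}

Let $\|u\|$ be the distance from $u$ to $\Z$. Let $\psi$ be the probability density proportional to $(\sin(\pi\delta x/2)/x)^4$. Its second moment is $O(\delta^{-2})$. Both $\psi(x)$ and $x^2\psi(x)$ integrate to zero against $e^{2\pi\mathrm i\omega x}$ whenever $|\omega|\ge\delta$. Define
\[
\Phi(u)=\frac2{q+1}\Big|\sum_{j=1}^q\sin\frac{\pi j}{q+1}\,e^{2\pi\mathrm iju}\Big|^2,\qquad
\Psi(u)=\frac{F(u)+F(u+\frac1{2q})}2,
\]
where $F(u)=\sin^2(\pi qu)/(q\sin^2\pi u)$ is the Fej\'er kernel. Both are nonnegative trigonometric polynomials of mean one and degree at most $q-1$. The Fej\'er--Korovkin kernel $\Phi$ satisfies $\int_0^1\Phi(u)\cos2\pi u\,du=\cos\frac\pi{q+1}$. The two squared sines in the numerators of $\Psi$ add to one, so
\begin{equation}\label{eq:Psi}
\Psi(u)\ge\frac{q}{2\pi^2(q\|u\|+\frac12)^2}.
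\end{equation}

\emph{1. Codebook generation.} Draw the helper's message codewords i.i.d.\ from $X_0'\sim\mathcal N(0,P/8)$. Draw those of transmitter $k$ i.i.d.\ with $s_kX_k\sim\psi$.

\emph{2. Encoding.} In each channel use, the helper computes $\sigma_i=s_i(a_iX_0'+g_i^TS)$. It sends $X_0=X_0'+X$, where $X$ is drawn from the Riesz product
\[
\psi(x)\prod_{i\le r}\prod_{\omega\in\Omega_i}\Phi\big(\omega(\beta_ix+\sigma_i)\big).
\]
Expand the product into exponentials. By (c), every term except the product of the constant terms has a frequency of modulus at least $\delta$. Hence, for every $\sigma$, this is a probability density with the same second moment as $\psi$.

Note that $v_i=\beta_iX+\sigma_i$. Multiplying one factor by $\cos2\pi\omega v_i$ raises its degree to at most $q$, so the same expansion gives $\E\cos2\pi\omega v_i=\cos\frac\pi{q+1}$. Since $1-\cos2\pi u\ge8\|u\|^2$, we obtain $\E\|\omega v_i\|\le1/q$ for all $\omega\in\Omega_i$. By \eqref{eq:scaled}, (a) and (b),
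\begin{equation}\label{eq:phase}
\E\|\xi s_k(Y_k-X_k)\|\le(rH+|s_k|)/q\qquad(\xi\in\Xi_k).
\end{equation}

\emph{3. Decoding.} By (c), the function $x\mapsto\psi(x)\prod_{\xi\in\Xi_k}\Psi(\xi(y-x))$ is a probability density for every $y$. Use it as a test posterior of $s_kX_k$ given $s_kY_k=y$. Nonnegativity of relative entropy, followed by \eqref{eq:Psi}, \eqref{eq:phase} and Jensen's inequality, gives
\[
I(X_k;Y_k)\ge\sum_{\xi\in\Xi_k}\E\log\Psi\big(\xi s_k(Y_k-X_k)\big)\ge|\Xi_k|(\log q-2\log H-C).
\]
Also $I(X_0';Y_0)\ge h(X_0')-h(X+N_0)\ge\Lambda-\log(1/\delta)-C$.

Averaged over the other codebooks, each receiver sees a memoryless channel, so random coding achieves these rates. If $\log(1/\delta)\le\Lambda-C$, all inputs have mean square at most $P/2$. The energy constraints then fail with vanishing probability, and in that event the encoder sends zeros once its energy is exhausted. Fixing a good realization of the codebooks and of the helper's randomness gives a deterministic code. \qed

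\section{Proof of Proposition~\ref{pr:inner}}\label{apx:inner}

Start from a frame that witnesses nonresonance, and keep its scalars $s_k$. Scan the receivers in order of decreasing $d_k$, keeping a row if it is independent of those already kept. Use the kept rows as rows $1,\dots,r$. The new coefficients lie in $\F$, and $\beta$ changes by an invertible matrix over $\F$. So the $\beta_i$ remain independent over $\F$. Moreover,
\begin{equation}\label{eq:greedy}
\lambda_{ki}\ne0\ \Rightarrow\ d_i\ge d_k,\qquad\text{and}\qquad\sum_{i\le r}d_i\le1-d_0 .
\end{equation}

Let $V_D$ be the $\Q$-span of the monomials of degree at most $D$ in the $\lambda_{ki}$. Its dimension grows at most polynomially in $D$. Given $\varepsilon\in(0,1)$, we can thus fix $D$ such that $m=\dim V_D$ and $m'=\dim V_{D+1}$ satisfy $m\ge(1-\varepsilon)m'$. Choose a basis $\Xi\subset[-1,1]$ of $V_D$. Choose a basis $\Omega$ of $V_{D+1}$, divided by a large enough integer that every $\lambda_{ki}\xi$ with $\xi\in\Xi$ is an integer combination of $\Omega$. Let $H\ge1$ bound the absolute coefficient sums. Then fix $q$ so large that $\log q-2\log H-C\ge(1-\varepsilon)\log(2q+1)$, with $C$ from Lemma~\ref{lem:scheme}. None of these choices depends on $P$.

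Let $\theta_1,\theta_2,\dots$ be i.i.d.\ uniform on $[0,1/q]$, and set
\[
T_k=\Big\lfloor\frac{(1-\varepsilon)d_k\Lambda}{m'\log(2q+1)}\Big\rfloor,\qquad
\Xi_k=(\theta_j\xi)_{j\le T_k,\,\xi\in\Xi},\qquad
\Omega_i=(\theta_j\omega)_{j\le T_i,\,\omega\in\Omega}.
\]
Condition (b) is clear, and (a) follows from \eqref{eq:greedy}.

Every nontrivial combination in (c) has the form $\sum_j\theta_ju_j$, where the $u_j$ lie in a finite set that does not depend on $P$. Some $u_j$ is nonzero, because $\Xi$ and $(\beta_i\omega)_{i\le r,\,\omega\in\Omega}$ are each rationally independent. The combination therefore has modulus below $\delta$ with probability $O(\delta)$. By \eqref{eq:greedy}, there are at most $(K+1)e^{(1-\varepsilon)(1-d_0)\Lambda}$ combinations. So for some $\theta$, condition (c) holds with $\log(1/\delta)=(1-\varepsilon)(1-d_0)\Lambda+O(1)$.

For large $P$, Lemma~\ref{lem:scheme} gives $R_0\ge d_0\Lambda-O(1)$ and $R_k\ge(1-\varepsilon)^3d_k\Lambda-O(1)$. It remains to take $\varepsilon$ small. \qed

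\section{Proof of Proposition~\ref{pr:outer}}\label{apx:outer}

Write $S=S'+S''$ with independent Gaussian parts of powers $P$ and $Q-P$. Given a code, fix a value of the sequence $S''$ for which the error probability is at most its average. The nodes can add this known sequence themselves, which yields a code for state power $P$. Thus $\cC(P,Q)\subseteq\cC(P,P)$, and we assume $Q=P$.

Consider a sequence of reliable codes with $n$ large. We omit the superscript $n$ and absorb the terms from Fano's inequality into $Cn$. Let $Z_k=a_kX_0+g_k^TS+N_k$. Then $nR_k\le h(Y_k)-h(Z_k)+Cn$, and $Y_k$ has power $O(P)$. Hence
\begin{equation}\label{eq:marg}
h(Z_k)\le n(\Lambda-R_k+C).
\end{equation}
If $N$ is standard Gaussian and independent of $V$, then $h(V+\sigma N)$ increases with $\sigma$, while $I(V;V+\sigma N)$ decreases. Therefore
\begin{equation}\label{eq:noise}
|h(V+\sigma N)-h(V+\sigma'N)|\le n|\log(\sigma/\sigma')|.
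\end{equation}

Let $A$ be independent and nonempty. Apply to $Z_A=(Z_k)_{k\in A}$ an invertible matrix that sends $(a_k)_{k\in A}$ to the first unit vector. The last $|A|-1$ components become $Z'=G'S+N'$, where $G'$ has full row rank. So $h(Z')\ge n((|A|-1)\Lambda-C)$.

The first component $Z''$ is $X_0$ plus a linear function of the state and the noises. For some constant $\sigma>0$,
\[
h(Z''|Z')\ge h(Z''|S,N')=h(X_0+\sigma N|S)\ge n(R_0-C).
\]
The last step uses \eqref{eq:noise} and $I(W_0;Y_0)\le I(W_0;Y_0|S)=h(X_0+N_0|S)-h(N_0)$. Thus
\begin{equation}\label{eq:joint}
h(Z_A)\ge n\big((|A|-1)\Lambda+R_0-C\big).
\end{equation}
Combining \eqref{eq:marg} and \eqref{eq:joint} with $h(Z_A)\le\sum_{k\in A}h(Z_k)$ gives $R_0+\sum_{k\in A}R_k\le\Lambda+C$. \qed

\section{Proof of Proposition~\ref{pr:inner2}}\label{apx:inner2}

Let $\tilde B$ be the $r\times r$ matrix with rows $s_ib_i$, whose first column is $\beta$. The map $B\mapsto(s_2,\dots,s_K,\lambda,\tilde B)$ is a diffeomorphism from the matrices in general position onto an open set, with inverse given by \eqref{eq:frame}. So a property of almost every $(\lambda,\beta)$ holds for almost every $B$.

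Rescaling the rows of $B$ fixes $\lambda$ and multiplies $\beta$ by a scalar. This changes the dissociation bounds below only by a constant factor. By Fubini's theorem they hold for some $a$ and almost every $G$, and by rescaling they hold for every $a$ and almost every $G$. It therefore suffices to treat almost every $(\lambda,\beta)$.

\emph{Case $t=0$.} By the Borel--Cantelli lemma, almost every $\beta$ satisfies $|\sum_in_i\beta_i|\ge c\,q^{1-r}(\log q)^{-2}$ for all $q\ge2$ and all nonzero integer vectors with $|n_i|\le q$. Apply Lemma~\ref{lem:scheme} with every list equal to $(1/q)$, with $H=1$ and with $\delta=c\,q^{-r}(\log q)^{-2}$. The largest admissible $q$ has $\log q=\Lambda/r-O(\log\Lambda)$.

\emph{Case $t\ge1$.} Fix a typical $\lambda$. Let $\cP_D$ be the set of integer polynomials of degree at most $D$ in each variable, with coefficients in $[-2^D,2^D]$. By \eqref{eq:typical}, there is a constant $C_1$ such that every nonzero $p\in\cP_d$, $d\ge1$, has $|p(\lambda)|>2\zeta_d$, where $\zeta_d=\exp(-C_1d^{t+1})$.

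Let $p$ be uniform on $\cP_D$ and $1\le d\le D$. Condition on the coefficients with exponents outside $\{0,\dots,d\}^t$. Cover the range of each remaining coefficient by $2^{D+1-d}$ intervals of length $2^d$. Two polynomials in the same cell differ by a member of $\cP_d$, so at most one of them has $|p(\lambda)|\le\zeta_d$. Hence $\Pr(|p(\lambda)|\le\zeta_d)\le2^{-d^{t+1}}$.

Fix an integer $T$ with $T\log2>2^{t+1}C_1$. Let $p_{ij}$, for $i\le r$ and $j\le T$, be i.i.d.\ uniform on $\cP_D$, and put $M=\max_{i,j}|p_{ij}(\lambda)|$. We have $M>\zeta_D$ unless all $p_{ij}$ vanish. Therefore, uniformly in $D$,
\begin{equation}\label{eq:invmom}
\E\big[M^{-1};\,M>0\big]\le\zeta_1^{-1}+\sum_{d\ge1}2^{-Td^{t+1}}\zeta_{d+1}^{-1}\le C .
\end{equation}

Now let $\beta$ be uniform on any unit cube and let $\theta$ be uniform on $[0,1]^T$. Put $\delta_D=e^{-D}|\cP_D|^{-rT}$. Fix a nonzero array $(p_{ij})$ whose maximum $M$ is attained in column $j_0$. The variable $w=\sum_i\beta_ip_{ij_0}(\lambda)$ has density at most $1/M$, and $M\le e^{O(D)}$. Integrating first over $\theta_{j_0}$ gives
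\[
\Pr\Big(\Big|\sum_{i,j}\beta_i\theta_jp_{ij}(\lambda)\Big|<\delta_D\Big)
\le\E\min\Big(1,\frac{2\delta_D}{|w|}\Big)
\le\frac{4\delta_D}M\Big(1+\log^+\frac M{4\delta_D}\Big)\le\frac{CD^{t+1}\delta_D}M .
\]
By \eqref{eq:invmom}, the sum over all nonzero arrays is at most $CD^{t+1}e^{-D}$, which is summable in $D$. So for almost every $\beta$ there is a $\theta$ for which the list $(\beta_i\theta_j\lambda^\alpha)$, with $\alpha\in\{0,\dots,D\}^t$, is $(2^D,\delta_D)$-dissociated for all large $D$.

Take $q=2^D$ and $H=1$. For a large constant $C_2$, and for all $i$ and $k$, set
\[
\Omega_i=(e^{-C_2D}\theta_j\lambda^\alpha)_{j\le T,\ \alpha\in\{0,\dots,D\}^t},\qquad
\Xi_k=(e^{-C_2D}\theta_j\lambda^\alpha)_{j\le T,\ \alpha\in\{0,\dots,D-1\}^t}.
\]
Each $\lambda_{ki}$ is $0$, $1$ or an entry of $\lambda$, so (a) holds. The choice of $C_2$ gives (b). Since $\beta_1\Xi_k$ is a sublist of the helper's list, (c) holds with $\log(1/\delta)=rTD^{t+1}\log2+O(D^t)$.

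Choose the largest $D$ allowed by Lemma~\ref{lem:scheme}. Then $rTD^{t+1}\log2=\Lambda+O(D^t)$, and
\[
R_k=TD^t(D\log2-C)=\Lambda/r-O(\Lambda^{t/(t+1)}).\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:dilate}}\label{apx:dilate}

Summands are independent unless stated otherwise, and $[Y|V]$ denotes the random conditional law of $Y$ given $V$. All conditional laws that occur belong to $\cM$ almost surely. The quantities $\nu$ and $\rho$ are nonnegative. They are unchanged if either argument is translated, or if both are multiplied by the same nonzero scalar. We use three standard facts (cf.\ \cite{KM,GGMT}):
\begin{gather}
h\Big(Y+\sum_jX_j\Big)-h(Y)\le\sum_j\nu(X_j,Y),\label{eq:F1}\\
\nu(X,\pm Z)\le\nu(X,Y)+\nu(Y,Z),\qquad\rho(X,\pm Z)\le\rho(X,Y)+\rho(Y,Z),\label{eq:F2}\\
\E\,\rho(X,[Y|V])\le\rho(X,Y)+I(Y;V).\label{eq:F3}
\end{gather}
The inequality $I(X;X+Y+Z)\le I(X;X+Y)$ gives \eqref{eq:F1}. Together with $h(X+Z)\le h(X+Y+Z)$, it gives the plus sign in \eqref{eq:F2}. The minus sign follows from $I(X;X-Z)\le I(X;X+Y,Y+Z)$ and subadditivity of entropy. Finally, \eqref{eq:F3} follows from $h(X+Y|V)\le h(X+Y)$.

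Let $\gamma=\sum_j\rho(X,\lambda_jX)$, which is positive by the entropy power inequality. Put $J=2(t+1)$, $m^*=2D+2$ and $\delta=\gamma J^{-m^*}$. For $Y,Y'\in\cM$, define
\[
\partial(Y,Y')=\sum_{j=0}^t\rho(Y,\lambda_jY'),\qquad
\tau(Y,Y')=\partial(Y,Y')+\frac{\rho(X,Y)+\rho(X,Y')}D .
\]
Fix a pair $(Y,Y')$ with $\tau(Y,Y')\le\inf\tau+\delta$ and $\tau(Y,Y')\le\tau(X,X)\le3\gamma$.

\emph{Step 1: adding a dilate of the pair.} Let $Z,Z'\in\cM$ and $b\ne0$. Put $V=Z+bY$ and $V'=Z'+bY'$. We claim that
\begin{equation}\label{eq:step1}
\partial(V,V')-\partial(Z,Z')\le\frac{h(V)-h(Z)+h(V')-h(Z')}D+\delta .
\end{equation}
Dividing $Z,Z',V,V'$ by $b$ changes neither side, so we may take $b=1$. The chain rule gives $h(Y)+h(Z)=h(V)+h(Y|V)$, and likewise with primes. It also gives, since conditioning reduces entropy,
\[
h(Y+\lambda_jY')+h(Z+\lambda_jZ')\ge h(V+\lambda_jV')+h(Y+\lambda_jY'|V,V').
\]
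Given $(V,V')$, the vectors $Y$ and $Y'$ are independent. Hence
\[
\partial(V,V')+\E\,\partial([Y|V],[Y'|V'])\le\partial(Y,Y')+\partial(Z,Z').
\]
On the other hand, near-minimality of $\tau(Y,Y')$ and \eqref{eq:F3} give
\[
\E\,\partial([Y|V],[Y'|V'])\ge\partial(Y,Y')-\frac{I(Y;V)+I(Y';V')}D-\delta .
\]
Since $I(Y;V)=h(V)-h(Z)$, and likewise with primes, \eqref{eq:step1} follows.

\emph{Step 2: slow growth of long sums.} Let $Z_0=Y$. Let $Z_{m+1}$ be the sum of $J$ independent copies of $Z_m$ with coefficients $\pm\lambda_0,\dots,\pm\lambda_t$. Define $Z_m'$ from $Y'$ in the same way. Put
\[
\partial_m=\partial(Z_m,Z_m'),\qquad w_m=h(Z_m)-h(Y)+h(Z_m')-h(Y').
\]
The pair $(Z_m,Z_m')$ is a sum of $J^m$ independent dilates of $(Y,Y')$, one of which has coefficient $1$. In particular, both differences in $w_m$ are nonnegative. Start from that term and add the others one at a time. By \eqref{eq:step1},
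\[
\partial_m\le4\gamma+w_m/D\qquad(m\le m^*).
\]
Apply \eqref{eq:F2} with the intermediate laws $\lambda_jZ_m'$ and $Z_m$, respectively. This shows that $\rho(Z_m,\pm\lambda_jZ_m)$ and $\rho(Z_m',\pm\lambda_jZ_m')$ are at most $2\partial_m$. By \eqref{eq:F1}, $w_{m+1}\le w_m+4J\partial_m$, and so
\[
w_{m+1}+4D\gamma\le(1+4J/D)(w_m+4D\gamma).
\]
Since $w_0=0$ and $m^*\le4D$, we obtain $w:=w_{m^*}\le4e^{16J}D\gamma$.

\emph{Step 3: absorbing the polynomial.} Let $y=p(\lambda_1,\dots,\lambda_t)$, which we may assume is nonzero, and let $k=2^D$. Write $y=y_1+\dots+y_u$ as a sum of $u\le k$ signed monomials of degree at most $D$. Let $\Sigma_j$ denote a sum of $j$ independent copies of $Y$.

Every signed monomial of degree at most $D$ occurs at least $2^{m^*-1}=2k^2$ times as a coefficient in $Z_{m^*}$. So $Z_{m^*}$ contains independent subsums $B_1,\dots,B_u$ with $B_l$ distributed as $y_l\Sigma_k$. It also contains a subsum distributed as $\Sigma_{k+1}$. For a further independent copy $Y$, the observations $y_lY+B_l$ are conditionally independent given $Y$. Data processing gives
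\[
\nu(yY,Z_{m^*})\le\sum_{l=1}^uI(Y;y_lY+B_l)\le k\,\nu(Y,\Sigma_k)
\le\sum_{j=1}^k\nu(Y,\Sigma_j)=h(\Sigma_{k+1})-h(Y)\le w .
\]
Therefore $\nu(yY,Y)\le h(yY+Z_{m^*})-h(Y)\le2w$. Finally, by \eqref{eq:F2},
\[
\nu(yX,X)\le\nu(yX,yY)+\nu(yY,Y)+\nu(Y,X)\le\rho(X,Y)+2w\le3D\gamma+2w .\qquad\qed
\]

\section{Proof of Proposition~\ref{pr:outer2}}\label{apx:outer2}

As in Appendix~\ref{apx:outer}, take $Q=P$ and a reliable code of large length $n$. Let $A$ range over the $r$-subsets of $\{1,\dots,K\}$, and put
\[
\Delta=\max_A\Big|\Lambda-\sum_{k\in A}R_k\Big|.
\]
The vector $(\mu_k/\bar\mu)_{k\ge1}$ has entries in $(0,1)$ and sum $r$. It lies in the relative interior of the convex hull of the indicators $1_A$. So it is a convex combination $\sum_A\alpha_A1_A$ with every $\alpha_A>0$, and
\[
\bar\mu\Lambda-\sum_{k=0}^K\mu_kR_k=\bar\mu\sum_A\alpha_A\Big(\Lambda-R_0-\sum_{k\in A}R_k\Big)+(\bar\mu-\mu_0)R_0 .
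\]
Each bracket is at least $-C$ by Proposition~\ref{pr:outer}, and $\bar\mu>\mu_0$. The left side is thus at least $c\Delta-C$. It suffices to prove
\begin{equation}\label{eq:goal}
\Lambda\le CD(\Delta+1).
\end{equation}

\emph{Step 1: near independence.} Put $U_i=s_iZ_i$ for $i\le r$ and $U=(U_1,\dots,U_r)$. For $k>r$, put $U_k=\sum_i\lambda_{ki}U_i$. By \eqref{eq:frame}, the laws of $U_k$ and $s_kZ_k$ differ only in the variance of the added Gaussian noise. So \eqref{eq:marg} and \eqref{eq:noise} give $h(U_k)\le n(\Lambda-R_k+C)$.

Each $U_A$ is an invertible linear image of $(Z_1,\dots,Z_r)$, so \eqref{eq:joint} gives $h(U_A)\ge n((r-1)\Lambda-C)$. Therefore
\begin{equation}\label{eq:TC}
\sum_{k\in A}h(U_k)-h(U_A)\le\varepsilon:=n(\Delta+C)\qquad\text{for every }A .
\end{equation}
Since $K>r$, any two rates $R_j,R_k$ with $j,k\ge1$ differ by at most $2\Delta$. Thus $R_1\ge\Lambda/r-3\Delta$, and
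\begin{equation}\label{eq:U1}
h(U_1)\le n(\Lambda-\Lambda/r+3\Delta+C).
\end{equation}

\emph{Step 2: conditional laws with small sums.} Let $(E,E')$ have finite second moments and finite joint entropy, and let $V=E+E'$. We use the Balog--Szemer\'edi--Gowers inequality in the form of \cite{GGMT}:
\begin{equation}\label{eq:BSG}
\E\,\rho([E|V],[E|V])\le2\big(I(E;E')+I(E;V)+I(E';V)\big).
\end{equation}
To verify it for differential entropy, let $(E_1,E_1')$ and $(E_2,E_2')$ be conditionally independent copies given $V$. Put $F=E_1+E_2-V=E_1-E_2'=E_2-E_1'$. Submodularity gives
\[
h(F)+h(F,E_1,E_2)\le h(F,E_1)+h(F,E_2)\le2h(E)+2h(E').
\]
Since $h(F,E_1,E_2)=2h(E,E')-h(V)$, we get $h(E_1+E_2|V)\le h(F)\le h(V)+2I(E;E')$. Subtracting $h(E|V)=h(E,E')-h(V)$ and doubling yields \eqref{eq:BSG}.

For $k>r$ and $2\le j\le r$, let $M_{kj}$ consist of $U_k$ and the $U_i$ with $i\le r$, $i\ne1,j$. Apply \eqref{eq:BSG} to $E=U_1$ and $E'=\lambda_{kj}U_j$, conditionally on these $U_i$. Each of the three conditional mutual informations is at most $\varepsilon$ by \eqref{eq:TC}. Also,
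\begin{equation}\label{eq:translate}
-\lambda_{kj}[U_j|M_{kj}]\text{ is a translate of }[U_1|M_{kj}].
\end{equation}
Hence, for $M=M_{kj}$ and $i\in\{1,j\}$,
\begin{equation}\label{eq:good}
I(U_i;M)\le\varepsilon,\qquad\E\,\rho([U_i|M],[U_i|M])\le6\varepsilon,
\end{equation}
where the first bound is again from \eqref{eq:TC}.

\emph{Step 3: one law for all the coefficients.} For each $i\le r$, choose one $M_{kj}$ with $i\in\{1,j\}$. Draw $M_i$ from its conditional law given $U_i$, using fresh randomness. Then $M_i$ also satisfies \eqref{eq:good}. Put $\pi_i=[U_i|M_i]$.

For any $M=M_{kj}$ with $i\in\{1,j\}$, the chain $M-U_i-M_i$ is Markov. So $I(U_i;M_i|M)$ and $I(U_i;M|M_i)$ are at most $\varepsilon$. By \eqref{eq:F3} and \eqref{eq:good}, each of $[U_i|M]$ and $\pi_i$ is at mean $\rho$-distance at most $7\varepsilon$ from $[U_i|M,M_i]$. Thus $\E\,\rho([U_i|M],\pi_i)\le14\varepsilon$. With \eqref{eq:translate} and \eqref{eq:F2}, this gives
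\[
\E\,\rho(\pi_1,\lambda_{kj}\pi_j)\le28\varepsilon .
\]
Taking $k=r+1$ gives $\E\,\rho(\pi_1,\pi_j)\le28\varepsilon$. Hence $\E\,\rho(\pi_1,\lambda_{kj}\pi_1)\le56\varepsilon$ for all $k>r$ and $j\ge2$.

Write $y_i=p_i(\lambda)$. Apply Lemma~\ref{lem:dilate} to each realization of $\pi_1$ to get $\E\,\nu(y_i\pi_1,\pi_1)\le CD\varepsilon$. Let $\mathbf M=(M_1,\dots,M_r)$. Concavity of entropy gives $\E\,\nu([U_i|\mathbf M],\pi_i)\le\E\,\nu(\pi_i,\pi_i)\le3\varepsilon$. Using \eqref{eq:F2} with the intermediate laws $y_i\pi_i$ and $y_i\pi_1$, we obtain
\begin{equation}\label{eq:cost}
\E\,\nu\big(y_i[U_i|\mathbf M],\pi_1\big)\le CD\varepsilon .
\end{equation}
This is trivial if $y_i=0$.

\emph{Step 4: the combination has small entropy.} Let $V=\sum_iy_iU_i$. Given $\mathbf M$, draw $T_1,\dots,T_r$ i.i.d.\ from $\pi_1$, independently of $U$. Then
\begin{align*}
h(V)&\le I(U;\mathbf M)+h\Big(\sum_i(y_iU_i+T_i)\,\Big|\,\mathbf M\Big)\\
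&\le I(U;\mathbf M)+h\Big(\sum_iT_i\,\Big|\,\mathbf M\Big)+\sum_iI(U_i;y_iU_i+T_i|\mathbf M).
\end{align*}
The second line uses data processing and the conditional independence of the $T_i$. The first term is at most $\sum_iI(U_i;M_i)\le r\varepsilon$. The second is at most $h(U_1)+3r\varepsilon$ by \eqref{eq:F1} and \eqref{eq:good}. Each summand of the third is bounded by \eqref{eq:cost}. With \eqref{eq:U1},
\begin{equation}\label{eq:upper}
h(V)\le n\big(\Lambda-\Lambda/r+CD(\Delta+1)\big).
\end{equation}

\emph{Step 5: the combination has large entropy.} We have $V=\phi_0X_0+\phi^TS+\tilde N$, where $(\phi_0,\phi^T)=\sum_iy_is_ib_i$ and $\tilde N=\sum_iy_is_iN_i$. The norm of $(\phi_0,\phi^T)$ and the variance of $\tilde N$ lie between positive constants. By hypothesis $|\phi_0|\le P^{-1/2}$. So $|\phi|\ge c$ for large $P$, and $V-\phi^TS$ has bounded power. Hence
\[
h(V)=h(\phi^TS)-h(\phi^TS|V)+h(V|\phi^TS)\ge h(\phi^TS)-h(V-\phi^TS)+h(\tilde N)\ge n(\Lambda-C).
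\]
Comparing with \eqref{eq:upper} proves \eqref{eq:goal}. \qed

\section{Proof of Lemma~\ref{lem:approx}}\label{apx:approx}

There are $2^{D^{t+1}}$ polynomials of degree less than $D$ in each variable with coefficients in $\{0,\dots,2^D-1\}$. Their values at $\lambda$ lie in an interval of length $e^{O(D)}$. For large $D$, two of them therefore have a difference $p$ with $|p(\lambda)|\le e^{-D^{t+1}/2}$. Since $\kappa(p)=O(D)$, \eqref{eq:typical} gives $|p(\lambda)|\ge e^{-C_1D^{t+1}}$ for a constant $C_1$.

Take $D=\lfloor(s/C_1)^{1/(t+1)}\rfloor$. There are then constants $s_0\ge1$ and $c\in(0,1)$ such that every $s\ge s_0$ admits a polynomial $p$ with
\[
\kappa(p)\le Cs^{1/(t+1)},\qquad cs\le-\log|p(\lambda)|\le s .
\]
Replace $s$ by $s+\log|p(\lambda)|\in[0,(1-c)s]$ and repeat until the remainder is below $s_0$. Let $u_s$ be the product of the polynomials used, with $u_s=1$ for $s<s_0$. The function $\kappa$ is subadditive on products, and the successive bounds decrease geometrically. So for all $s\ge0$,
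\[
\kappa(u_s)\le Cs^{1/(t+1)},\qquad e^{-s}\le|u_s(\lambda)|\le e^{s_0-s}.
\]

Let $m=\lceil s+s_0\rceil$. For $j=0,\dots,m$ in turn, choose an integer $n_j$ with $|x-\sum_{i\le j}n_iu_i(\lambda)|\le|u_j(\lambda)|$. Then $|n_0|\le|x|+1$, and $|n_j|\le e^{s_0+1}+1$ for $j\ge1$. The polynomial $p=\sum_{j\le m}n_ju_j$ satisfies $|p(\lambda)-x|\le e^{-s}$ and
\[
\kappa(p)\le2\max_{j\le m}\kappa(u_j)+\log_2(Cm)\le Cs^{1/(t+1)}.\qquad\qed
\]

\end{document}
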